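# Rigidity of Non-Degenerate Complete Lyapunov Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wisniewski and Sloth abstract a dynamical system by a timed automaton whose locations are cut out by level sets of partitioning functions. The abstraction is complete when all trajectories need the same time to pass between any two regular levels. We ask which systems have a complete abstraction that is also non-degenerate, meaning that the functions are Morse–Bott and their critical manifolds intersect cleanly. We consider smooth flows with hyperbolic singular points on closed connected manifolds.

If the sum of the functions is a strict Lyapunov function, then the flow is Morse–Smale, and up to a uniform multiplicity its phase diagram is that of a product of spheres and projective spaces. If the cells can be made arbitrarily small, then a finite cover of the system splits smoothly into uncoupled systems on manifolds homeomorphic to spheres. Every product of standard spheres occurs, with polynomial data. An example shows that the splitting fails without the clean intersection condition.

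## 1 Introduction

A dynamical system can be verified through a timed automaton that imitates it. In the method of Wisniewski and Sloth [1], the state space is divided into cells by level sets of functions that do not increase along trajectories, and each function is given a clock. The clock is exact if the travel time between two levels does not depend on the trajectory. Such a function is called complete.

Partitioning functions are required to be non-degenerate in [1, Definition 12], but the term is not defined there. It cannot mean Morse if the system has a saddle, since a complete function is then critical along a stable or unstable manifold. In [1, Example 1], a planar saddle is abstracted by $x_1^2$ and $-x_2^2$. These are Morse–Bott functions whose critical manifolds intersect cleanly, and we take this as the meaning of non-degeneracy. The saddle consists of two uncoupled equations, and the torus that opens [1] also has the phase portrait of a product. Is this a coincidence, or does a non-degenerate complete abstraction force a system to decouple?

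We show that it does, for flows with hyperbolic singular points on closed connected manifolds.

- Suppose that every nonconstant trajectory is timed by some clock. Then the singular points are arranged as on a product of spheres and projective spaces, up to a uniform multiplicity, and all such products occur (Theorem 1).
- Suppose that the cells can be made arbitrarily small. Then, on a finite cover, the vector field and the partitioning functions split over a product of manifolds homeomorphic to spheres (Theorem 2).

For instance, the complex projective plane carries a system of the first kind but none of the second.

Earlier work on complete abstractions is mainly constructive. Hyperbolic linear systems are treated by quadratic forms in [2], and polynomial partitioning functions are sought by optimization in [3]. The necessary condition in [1] concerns one function near one singular point. Our Proposition 1 is a converse to the construction in [2]: a refinable non-degenerate complete family consists of reparametrized quadratic forms in linearizing coordinates.

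A single complete function resembles a transnormal function, and Lemma 1 is the counterpart of a result of Wang [4]. It presents the state space as a union of two disc bundles, a situation studied by Grove and Halperin [5]. The bundles may be twisted, so one function gives no splitting. Our use of Hopf fibrations follows the study of manifolds with three critical points by Eells and Kuiper [6]. Product combinatorics similar to Theorem 1 appear for non-negatively curved torus manifolds [7], where a group action is available.

The limit formula in Appendix A is standard for Koopman eigenfunctions. Kvalheim and Revzen [8] use it for attracting points and cycles under non-resonance conditions. For general attractors, a transverse linearizing map is one of the conditions in [9, Theorem 4]. Here we derive such a map from the abstraction, with no assumption on the tangential rates.

Section 2 collects the background. Section 3 studies the critical manifolds of partitioning functions, Section 4 determines the phase diagram, and Section 5 proves the splitting. Section 6 concludes.

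### 1.1 Notation

We write $\mathbf k=\{1,\dots,k\}$. The critical set of $\varphi$ is $\operatorname{Cr}\varphi$. Smooth means $C^\infty$, and the components of a submanifold may have different dimensions. A *twisted sphere* is obtained by gluing two discs by a diffeomorphism of their boundaries. It is homeomorphic to a sphere.

## 2 Preliminaries

This section fixes the class of systems and states the deeper results that we cite.

### 2.1 Dynamical Systems

Throughout, a system $\Gamma=(X,f)$ consists of a closed connected smooth manifold $X$ of dimension $n\ge1$ and a smooth vector field $f$ whose singular points are hyperbolic. The flow is $\phi_t$. A singular point $p$ has stable and unstable manifolds $W^s(p)$ and $W^u(p)$, and *index* $u(p)=\dim W^u(p)$.

We call $f$ and functions on $X$ *polynomial* if they are restrictions of polynomial maps under a common embedding of $X$ in a Euclidean space.

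### 2.2 Linearization, Splitting, and Cohomology

**(R1)** If all eigenvalues of a smooth vector field at a singular point have the same negative real part, then the field is linear in suitable smooth local coordinates [10].

**(R2)** Let a complete simply connected Riemannian manifold have a tangent bundle that is an orthogonal sum of parallel subbundles. Then it is isometric to the product of their leaves through a point [11, Chapter IV, §6].

**(R3)** If a finite complex has integral cohomology ring $\mathbb Z[t]/(t^3)$, then $\deg t\in\{2,4,8\}$ [12]. If the ring is $\mathbb Z[t]/(t^4)$, then $\deg t\in\{2,4\}$ [13, §4.L].

## 3 Partitioning Functions and Their Faces

We first define the families to be studied, and then show that their critical manifolds inherit the same structure. As in [1, Section 5], completeness is the travel time condition of [1, Proposition 1], imposed for all regular levels.

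**Definition 1 (Complete Partitioning Function).** A partitioning function is a smooth nonconstant function $\varphi:X\to\mathbb R$ with $\psi\equiv d\varphi(f)\le0$. We rescale it to have range $[0,1]$. It is *complete* if for any regular values $a>b$ in $(0,1)$ there is $t>0$ such that
$$\phi_t(\varphi^{-1}(a))\subseteq\varphi^{-1}(b).$$
A family $\Phi=(\varphi_1,\dots,\varphi_k)$ is complete if all its members are.

**Definition 2 (Non-Degenerate Family).** The family $\Phi$ is *non-degenerate* if

1. each $\varphi_i$ is Morse–Bott, i.e., $\operatorname{Cr}\varphi_i$ is a submanifold whose tangent space is the kernel of the Hessian, and
2. the critical manifolds intersect cleanly, i.e., for every $I\subseteq\mathbf k$ the set $\bigcap_{i\in I}\operatorname{Cr}\varphi_i$ is a submanifold with tangent spaces $\bigcap_{i\in I}T_x\operatorname{Cr}\varphi_i$.

Finitely many regular values of each $\varphi_i$ divide $[0,1]^k$ into closed boxes. The *cells* are the connected components of the preimages of these boxes under $\Phi$.

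**Definition 3 (Strict and Refinable Family).** The family $\Phi$ is *strict* if $\sum_i\psi_i<0$ away from the singular points. It is *refinable* if for every $\epsilon>0$ the regular values can be chosen so that all cells have diameter less than $\epsilon$.

A family is refinable if and only if the fibers of $\Phi$ are totally disconnected. Indeed, a connected subset of a fiber lies in one cell. Conversely, if cells of diameter at least $\epsilon$ persist as the boxes shrink, then a Hausdorff limit of such cells is a nontrivial continuum in a fiber.

**Lemma 1.** *Let $\varphi$ be complete and Morse–Bott. Then $\operatorname{Cr}\varphi=\varphi^{-1}(\{0,1\})$. Moreover, $\psi=h\circ\varphi$ for a smooth function $h$ on $[0,1]$ that vanishes at $0$ and $1$ and is negative in between.*

*Proof.* There are finitely many critical values. Let $a\in(0,1)$ be regular and $x\in\varphi^{-1}(a)$. The nonincreasing function $t\mapsto\varphi(\phi_tx)$, $t\ge0$, takes each regular value $b\in(0,a)$ at a time independent of $x$. These values are dense, so the function is independent of $x$ and tends to $0$. In particular, $\psi$ has a constant value $h(a)$ on $\varphi^{-1}(a)$.

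Let $z$ be a critical point with value $c$. The Morse–Bott lemma gives a smooth curve $\gamma$ through $z$ with $\varphi(\gamma(s))=c\pm s^2$. Since $\psi\le0=\psi(z)$, we have $\psi(\gamma(s))=O(s^2)$. Hence $|h(a)|\le C|a-c|$ for $a$ near $c$ on one side. By Gronwall's inequality, no trajectory passes from above $c$ to below $c$. Completeness therefore gives $c\in\{0,1\}$.

Put $h(0)=h(1)=0$. The function $h$ is smooth on $(0,1)$. It is smooth at the end points because the smooth even function $\psi\circ\gamma$ is a smooth function of $s^2$ [14]. It has no zero in $(0,1)$, since all solutions of $\dot a=h(a)$ starting there tend to $0$. ∎

Lemma 1 shows that a refinable non-degenerate complete family is strict: if all $\psi_i$ vanish at a point, then $\Phi$ is constant on its trajectory. It also shows that all our hypotheses are preserved by *time reversal*, which replaces $(f,\varphi_i)$ by $(-f,1-\varphi_i)$.

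**Remark 1.** A complete family is non-degenerate whenever every partial sum $\sum_{i\in I}\varphi_i$ is Morse–Bott. At a critical point of such a sum, every $\psi_i$ with $i\in I$ vanishes, so its critical set is $\bigcap_{i\in I}\operatorname{Cr}\varphi_i$. A vector in the kernel of each Hessian lies in the kernel of their sum, and so is tangent to this set.

From now on, $\Phi$ is strict, non-degenerate, and complete. Then $\sum_i\varphi_i$ is a strict Lyapunov function, so every trajectory converges to singular points in both directions. Put
$$A_i=\varphi_i^{-1}(0),\qquad R_i=\varphi_i^{-1}(1),\qquad A_I=\bigcap_{i\in I}A_i,\qquad R_J=\bigcap_{j\in J}R_j,$$
with $A_\emptyset=R_\emptyset=X$. These are closed invariant submanifolds.

**Definition 4 (Face and Sign).** A *face* is a connected component of some $A_I\cap R_J$. The *sign* of a singular point $p$ is $\sigma(p)=\{i\mid p\in R_i\}$. We denote by $X^u(p)$ and $X^s(p)$ the components through $p$ of $A_{\mathbf k\setminus\sigma(p)}$ and $R_{\sigma(p)}$, respectively.

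**Lemma 2.** *Let $N$ be a face.*

1. *If $\dim N>0$, the nonconstant restrictions $\varphi_i|_N$ form a strict non-degenerate complete family for $f|_N$. It is refinable if $\Phi$ is.*
2. *If $\varphi_i|_N$ is nonconstant, then $T_xN\not\subseteq T_x\operatorname{Cr}\varphi_i$ at every common point $x$.*
3. *All sinks of $f|_N$ have the same sign, which is the least sign occurring in $N$. All sources have the greatest.*
4. *The manifolds $A_I$ and $R_J$ intersect transversally.*
5. *$W^u(p)$ is open in $X^u(p)$, and $W^s(p)$ is open in $X^s(p)$. Hence $\Gamma$ is Morse–Smale.*

*Proof.* If $\varphi_i|_N$ is nonconstant, then by Lemma 1 it is complete, has range $[0,1]$, and has critical set $N\cap\operatorname{Cr}\varphi_i$. The Hessian of $\varphi_i$ is semidefinite, so its restriction to $T_xN$ has kernel $T_xN\cap T_x\operatorname{Cr}\varphi_i$. By cleanness, this is the tangent space of $N\cap\operatorname{Cr}\varphi_i$. Cleanness, strictness, and total disconnectedness of fibers pass to $N$. This proves 1.

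If the inclusion in 2 held, a component of $N\cap\operatorname{Cr}\varphi_i$ would be open and closed in $N$, and $\varphi_i|_N$ would be constant.

If $\varphi_i=1$ at a sink of $f|_N$, then $\varphi_i=1$ on its open basin, and hence on $N$ by 2. This proves 3 for sinks. Time reversal gives the claim for sources.

By monotonicity, $p\in A_I$ implies $W^u(p)\subseteq A_I$, and $p\in R_J$ implies $W^s(p)\subseteq R_J$. Thus the intersection in 4 is transversal at singular points. The set where it is not transversal is compact and invariant. It contains no singular point, so it is empty.

Finally, $X^u(p)\cap X^s(p)$ is finite by strictness. By 4, the dimensions of these two manifolds add up to $n$. They contain $W^u(p)$ and $W^s(p)$, so the inclusions are open. Transversality of stable and unstable manifolds now follows from 4. ∎

The next lemma says that different components of a critical manifold look alike.

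**Lemma 3.** *All components of $A_I\cap R_J$ contain singular points with the same set of labels $(\sigma(p),u(p))$.*

*Proof.* We first treat a single $A_i$. Form a graph whose vertices are the components of $\operatorname{Cr}\varphi_i$ and whose edges are the components of its complement. An edge joins the component of $R_i$ where its trajectories begin to the component of $A_i$ where they end. The graph is connected because $X$ is. A vertex has degree two if it is a two-sided hypersurface, and degree one otherwise.

Let $Z$ be a face on which $\varphi_i$ is nonconstant. If $Z$ meets an edge, it meets both ends, since it is closed and invariant. If $Z$ meets a vertex $C$, then by Lemma 2(2) it contains a curve passing through $C$ and not tangent to $C$. It therefore meets every edge at $C$. Hence $Z$ meets every vertex.

Now let $p\in A_i$ be singular and let $C'$ be any component of $A_i$. The face $Z=X^s(p)$ is transversal to $A_i$, so $\varphi_i|_Z$ is nonconstant and $Z$ meets $C'$. The points of $Z$ converging to $C'$ form a nonempty open set. Basins of sinks are dense in $Z$, so $C'$ contains a sink $p'$ of $f|_Z$. Since $p$ is also such a sink, $\sigma(p')=\sigma(p)$. Thus $X^s(p')=Z$ and $u(p')=u(p)$. Time reversal gives the claim for $R_i$.

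For the general case, add one index at a time to $I$ or $J$. Apply the case just proved on each component $N$ of $A_I\cap R_J$ where the new function is nonconstant. Labels for $f|_N$ determine labels for $f$. Indeed, the omitted functions are constant on $N$, and the two indices differ by the codimension of the component of $R_J$ containing $N$. ∎

## 4 Phase Diagram of a Strict Family

We begin with the two building blocks. In both, $\psi_i=-\varphi_i(1-\varphi_i)$, so the functions are complete.

**Example 1 (Spheres).** Let $X$ be the set of $(v,w)\in[0,1]\times\mathbb R^d$ with
$$w_d^2+(1+v)(w_1^2+\dots+w_{d-1}^2)=v(1-v).$$
Rescaling $w_1,\dots,w_{d-1}$ identifies $X$ with a round sphere $S^d$, with height function $v$. Put $\varphi_i=v+w_1^2+\dots+w_{i-1}^2$ for $1\le i\le d$, and $\varphi_{d+1}=\varphi_1$. Consider
$$\dot v=-v(1-v),\qquad \dot w_i=\tfrac12(\varphi_i+\varphi_{i+1}-1)w_i .$$
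Induction on $i$ gives $\psi_i=-\varphi_i(1-\varphi_i)$. The equation of $X$ can be written as
$$w_d^2=2\varphi_1(1-\varphi_d)-\varphi_d(1-\varphi_1).$$
Both sides solve $\dot y=(\varphi_1+\varphi_d-1)y$, so $X$ is invariant.

On $X$ we have $v\le\varphi_i\le2v/(1+v)$. Hence each $\varphi_i$ has non-degenerate extrema at the two poles and no other critical points. The linearizations at the poles are $\mp\frac12$ times the identity. The family determines $v$ and all $w_i^2$, so it has finite fibers and is refinable.

**Example 2 (Projective Spaces).** Let $\mathbb K$ be the real numbers, complex numbers, quaternions, or octonions, of real dimension $d$. In the last case let $m=2$. Realize $\mathbb KP^m$ as the set of matrices $zz^*$, where $z=(z_0,\dots,z_m)$ is a unit vector with entries in an associative subalgebra. Put $\varphi_i=\sum_{j\ge i}|z_j|^2$, so that $\varphi_0=1$ and $\varphi_{m+1}=0$. The equations
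$$\dot z_j=\tfrac12(\varphi_j+\varphi_{j+1}-1)z_j$$
give $\psi_i=-\varphi_i(1-\varphi_i)$ by telescoping. In particular, they preserve $|z|=1$, and they induce a polynomial vector field on $\mathbb KP^m$.

In affine charts, $\varphi_1,\dots,\varphi_m$ are Morse–Bott with coordinate subspaces as critical manifolds. They form a strict non-degenerate family. The singular points are the coordinate points, with eigenvalues $\pm\frac12$ and indices $0,d,\dots,md$.

A product of such systems carries the union of the families. We now show that these products exhaust the possible phase diagrams.

Let $\mathcal L$ be the set of signs. Lemma 3 with $I\cup J=\mathbf k$ shows that $u(p)$ depends only on $a=\sigma(p)$, and we write it as $u(a)$. For $a\subseteq b$ in $\mathcal L$, put
$$X[a,b]=A_{\mathbf k\setminus b}\cap R_a .$$
By Lemma 3, each component contains all signs between $a$ and $b$. By Lemma 2(4,5), its dimension is $u(b)-u(a)$.

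**Lemma 4.** *The set $\mathcal L$ contains $\emptyset$ and $\mathbf k$ and is closed under union and intersection. Moreover,*
$$u(a\cup b)+u(a\cap b)=u(a)+u(b).$$

*Proof.* Sinks have sign $\emptyset$ and sources have sign $\mathbf k$. A component of $A_{\mathbf k\setminus(a\cup b)}$ contains the signs $a$ and $b$ by Lemma 3, so its sources have sign $a\cup b$. Time reversal gives $a\cap b\in\mathcal L$.

At a point of sign $a\cap b$, the tangent spaces of $X[\emptyset,a]$ and $X[\emptyset,b]$ lie in that of $X[\emptyset,a\cup b]$. By cleanness, they intersect in that of $X[\emptyset,a\cap b]$. Hence $u(a)+u(b)-u(a\cap b)\le u(a\cup b)$. Time reversal gives the opposite inequality. ∎

Write $i\preceq j$ if every sign containing $j$ contains $i$. A point lies in $A_i$ exactly when its backward limit does, and in $R_i$ exactly when its forward limit does. Therefore
$$i\preceq j\iff A_i\subseteq A_j\iff R_j\subseteq R_i .$$
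Let $P$ be the partially ordered set of equivalence classes of this preorder. By Lemma 4 and Birkhoff's representation of rings of sets [15], $\mathcal L$ is the set of all down-sets of $P$.

For $c\in P$, let $d_c\ge1$ be the drop in $u$ when $c$ is removed from the down-set it generates. Removing maximal classes one at a time, Lemma 4 gives
$$u(a)=\sum_{c\subseteq a}d_c. \tag{1}$$
A component of $X[a,b]$ is called a face of *type* $S$, where $S$ is the set of classes in $b\setminus a$. It has dimension $\sum_{c\in S}d_c$. Every order-convex subset of $P$ is the type of a face.

**Lemma 5.**

1. *A face of type $\{c\}$ is either a circle with alternating sinks and sources, or a twisted sphere whose only singular points are one sink and one source.*
2. *Let $N$ be a face of type $S$, where $|S|\ge2$ and $S$ has a least element $c$. Let $N'$ be a component of $N\cap R_c$, which is a face of type $S\setminus\{c\}$.*
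   - *If $d_c=1$, then $N'$ is covered by a sphere and $N$ by a twisted sphere with two sinks. Each covering has at most two sheets.*
   - *If $d_c\ge2$, then $N'$ is simply connected and $H^*(N';\mathbb Z)=\mathbb Z[e]/(e^{l+1})$. Here $e$ is the Euler class of the normal bundle of $N'$ in $N$, and $ld_c=\dim N'$.*

*Proof.* Take $i\in c$. On a face of type $\{c\}$, the function $\varphi_i$ is Morse and has only minima and maxima. This gives 1.

In 2, the minima of $\varphi_i|_N$ are isolated and $\dim N\ge2$. Hence all components of its regular levels are spheres. Consider the graph from Lemma 3 for $\varphi_i|_N$. Every minimum has degree one, so $N'$ is the only component of maxima. Thus $N$ consists of the normal disc bundle of $N'$ and one or two discs.

Let $d_c=1$. If $N'$ is two-sided, then $N'$ is a sphere and $N$ is a twisted sphere. If $N'$ is one-sided, the same holds in the double cover obtained by cutting along $N'$ and gluing two copies.

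Let $d_c\ge2$. The normal sphere bundle has connected fiber, and its total space is a sphere of dimension $\dim N'+d_c-1\ge2$. Hence $N'$ is simply connected. By the Gysin sequence, multiplication by $e$ maps $H^{j-d_c}(N')$ isomorphically onto $H^j(N')$ for $0<j\le\dim N'$. ∎

**Theorem 1.** *Let $X$ be closed and connected, and let $f$ have hyperbolic singular points. Suppose that $\Gamma=(X,f)$ has a strict non-degenerate complete family. Then $\Gamma$ is Morse–Smale without closed orbits. There are positive integers $\mu$ and $m_1,d_1,\dots,m_r,d_r$ with $\sum_sm_sd_s=n$, and a $\mu$-to-one map $\rho$ from the singular points onto $\prod_s\{0,\dots,m_s\}$, such that*

1. *$u(p)=\sum_sd_s\rho_s(p)$;*
2. *a nonconstant trajectory leads from $p$ to some point of $\rho^{-1}(j)$ if and only if $j<\rho(p)$ in the product order;*
3. *for each $s$, either $m_s=1$, or $d_s\in\{1,2,4\}$, or $(m_s,d_s)=(2,8)$.*

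*If no $d_s$ equals $1$, then $\mu=1$. Conversely, every list of pairs satisfying 3 is realized, with $\mu=1$, by a polynomial system and family on a product of spheres and projective spaces.*

*Proof.* The Morse–Smale property is Lemma 2(5). We show that $P$ is a disjoint union of chains and that $d_c$ is constant on each chain.

Suppose that $c'$ covers $c$, and apply Lemma 5(2) to the type $\{c,c'\}$. The face $N'$ is homeomorphic to a sphere of dimension $d_{c'}$. If $d_c\ge2$, its cohomology gives $d_{c'}=d_c$. If $d_{c'}\ge2$, time reversal gives the same conclusion. Hence $d_c=d_{c'}$ in all cases.

Suppose that distinct classes $c'$ and $c''$ cover $c$, and put $d=d_c$. Apply Lemma 5(2) to the type $\{c,c',c''\}$, so that $\dim N'=2d$. If $d=1$, then $\chi(N')\in\{1,2\}$. If $d\ge2$, then $N'$ has total Betti number three, so $\chi(N')$ is odd.

On the other hand, $c'$ and $c''$ are incomparable. A function of class $c'$ is therefore Morse–Bott on $N'$, with all critical components of type $\{c''\}$. Thus $\chi(N')$ is a sum of terms $\pm\chi(S^d)$. It is even, and it is zero if $d=1$. This is a contradiction. By time reversal, no class covers two classes either.

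So $P$ is a disjoint union of chains $P_1,\dots,P_r$. Let $m_s=|P_s|$, let $d_s$ be the common value of $d_c$ on $P_s$, and let $\rho_s(p)$ count the classes of $P_s$ contained in $\sigma(p)$. Then (1) gives item 1.

If $b\setminus a$ is a single class, Lemma 5(1) shows that $X[a,b]$ contains equally many points of signs $a$ and $b$. Hence all signs have the same multiplicity $\mu$. If no $d_s$ equals $1$, the complement of the basins of the sinks is a union of stable manifolds of codimension at least two. It does not separate $X$, so there is only one sink.

The sign decreases strictly along a nonconstant trajectory. Conversely, let $a\subsetneq\sigma(p)$ be a sign. Then $p$ is a source of its component of $X[a,\sigma(p)]$. Its unstable manifold in that component meets the basin of a sink, which has sign $a$. This proves item 2.

For item 3, let $d_s\ge2$ and apply Lemma 5(2) to $l+1$ consecutive classes of $P_s$, where $l\geq1$. The Thom space of the normal bundle of $N'$ has cohomology $\mathbb Z[t]/(t^{l+2})$ with $\deg t=d_s$. Now use (R3), with $l=1$ if $m_s\ge2$ and with $l=2$ if $m_s\ge3$.

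The converse follows from Examples 1 and 2. ∎

## 5 Splitting of a System with a Refinable Family

Theorem 1 gives a product structure on the phase diagram. We now assume that $\Phi$ is refinable and obtain a product structure on the system itself. The main tool is the following normal form, which is proved in Appendix A.

**Proposition 1.** *Let $\Phi$ be refinable, non-degenerate, and complete. Let $c\in P$, and let $K$ be the union of the classes $c'\succeq c$. Let $C$ be a component of $A_c$, of codimension $q$, and let $B$ be its basin. Then $\alpha=-h_i'(0)/2$ is positive and independent of $i\in K$, and there exist*

- *strictly increasing smooth functions $\kappa_i:[0,1)\to[0,\infty)$ for $i\in K$,*
- *a homogeneous quadratic map $Q:\mathbb R^q\to\mathbb R^K$ with finite fibers, invariant under a finite group $G\subseteq O(q)$, and*
- *a $G$-covering $\hat B\to B$ and a smooth $G$-equivariant submersion $\xi:\hat B\to\mathbb R^q$ that vanishes exactly over $C$,*

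*such that*
$$\xi\circ\phi_t=e^{-\alpha t}\xi,\qquad \kappa_i\circ\varphi_i=Q_i\circ\xi\quad(i\in K). \tag{2}$$

In particular, the normal bundle of $C$ is trivial on a finite cover. Time reversal gives a corresponding map $\eta$ for each component of $R_c$. It expresses the functions in the classes $c'\preceq c$ and satisfies $\eta\circ\phi_t=e^{\beta t}\eta$ with $\beta>0$. Taking $c$ least or greatest in its chain shows that $\alpha$ and $\beta$ depend only on the chain.

We can now prove the main result.

**Theorem 2.** *Let $X$ be closed and connected, and let $f$ have hyperbolic singular points. Suppose that $\Gamma=(X,f)$ has a refinable non-degenerate complete family. Then a finite cover of $X$ is diffeomorphic to a product $X_1\times\dots\times X_r$ on which the system reads*
$$\dot x_1=f_1(x_1),\quad\dots,\quad\dot x_r=f_r(x_r),$$
*and each partitioning function depends on only one factor. Each factor is one of the following:*

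1. *a circle;*
2. *a twisted sphere whose only singular points are one sink and one source;*
3. *a twisted sphere with exactly two singular points of each index.*

*There are $\alpha_s,\beta_s>0$ such that every eigenvalue of $f_s$ at a singular point is $-\alpha_s$ or $\beta_s$.*

*Conversely, every product of standard spheres carries a polynomial system with a refinable non-degenerate complete family of polynomials.*

*Proof.* The converse follows from Example 1. For the direct statement, let $\Phi_s$ be the subfamily belonging to the chain $P_s$, and put $n_s=m_sd_s$.

*Step 1: Product charts.* Call a chart $(y_1,\dots,y_r)$, with $y_s\in\mathbb R^{n_s}$, a *product chart* if $\dot y_s$ is a function of $y_s$ alone and $\Phi_s$ is a finite-to-one function of $y_s$ alone.

Let $p$ be singular. Let $\xi_s$ be a local branch at $p$ of the map $\xi$ for the least class of $P_s$ outside $\sigma(p)$. Let $\eta_s$ be a local branch of $\eta$ for the greatest class of $P_s$ inside $\sigma(p)$. Omit either map if there is no such class. Then $y_s=(\xi_s,\eta_s)$ has $n_s$ components.

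The zero sets of all these maps intersect in the finite set $X[\sigma(p),\sigma(p)]$. By cleanness, their differentials at $p$ have no common kernel. Hence $(y_1,\dots,y_r)$ is a chart near $p$, and by (2) it is a product chart. This chart also gives the claim about eigenvalues.

Every point flows into the domain of such a chart. By Lemma 1, $\Phi_s\circ\phi_t$ is the composition of $\Phi_s$ with a homeomorphism. Pulling back by $\phi_t$ therefore gives a product chart around every point of $X$.

If $y_s$ is constant on a connected set, then so is $\Phi_s$. The coordinate $y_s'$ of any other product chart takes finitely many values on that set, so it is constant too. Thus $y_s'$ is locally a function of $y_s$. The coordinate directions define a splitting $TX=T_1\oplus\dots\oplus T_r$.

*Step 2: A product metric.* Since $G\subseteq O(q)$, the semidefinite form $|d\xi|^2$ descends to $B$. Taking all components of $A_c$, we obtain a form $g_c^-$ on $X\setminus R_c$. Likewise, $|d\eta|^2$ gives a form $g_c^+$ on $X\setminus A_c$. The kernels of these forms are invariant under the flow.

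Let $c\in P_s$. Since $Q$ has finite fibers, the argument ending Step 1 shows that every branch of $\xi$ or $\eta$ is locally a function of $y_s$. Hence $g_c^\pm$ involve only $y_s$.

Choose a function $\varphi_c$ from each class. Let $\lambda\ge0$ be smooth on $[0,1]$ and positive exactly on $[0,1-\delta)$. Define
$$g=\sum_{c\in P}\Big(\lambda(\varphi_c)\,g_c^-+\lambda(1-\varphi_c)\,g_c^+\Big).$$
Let $x$ have forward limit $p$. The forms belonging to the chart at $p$ are defined along the trajectory of $x$. They have no common kernel near $p$, and hence none at $x$. So $g$ is positive definite at $x$ for small $\delta$.

The set where $g$ is positive definite is open and grows as $\delta$ decreases. By compactness, one $\delta$ works on all of $X$. Then $g$ is locally a Riemannian product, and the subbundles $T_s$ are parallel.

By (R2), the universal cover is a product $\tilde X_1\times\dots\times\tilde X_r$. The lifts of $\Phi_s$ and of the $T_s$-component $f_s$ of $f$ are locally independent of the other factors. They are therefore defined on $\tilde X_s$.

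*Step 3: The factors.* The leaf $N_s$ of $T_s$ through a sink is a component of the set where all functions outside $\Phi_s$ vanish. It is a face of type $P_s$, and $\tilde X_s$ is its universal cover. If $m_s=1$, Lemma 5(1) shows that $\tilde X_s$ is a line or a factor of kind 2.

Let $m_s\ge2$, and suppose that $d_s\ge2$. Take $N$ and $N'$ as in Lemma 5(2) for two consecutive classes of $P_s$. Proposition 1, applied to $N$ in reversed time, shows that the normal bundle of $N'$ is trivial on a finite cover. But $N'$ is simply connected and the Euler class is nonzero, a contradiction.

Thus $d_s=1$, and by Lemma 5(2), $\tilde X_s$ is a twisted sphere with two sinks. All signs have equal multiplicity on it, so it is a factor of kind 3.

*Step 4: A finite cover.* Let $G_s$ be the group of isometries of $\tilde X_s$ preserving $\Phi_s$ and $f_s$. It is a closed subgroup of the isometry group. Its identity component fixes every point, since $\Phi_s$ has discrete fibers. Hence $G_s$ is discrete. It is finite if $\tilde X_s$ is compact. If $\tilde X_s$ is a line, its translations form a cyclic subgroup $\Lambda_s$ of index at most two.

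Deck transformations preserve $g$, $f$, $\Phi$, and each $T_s$, so $\pi_1(X)\subseteq\prod_sG_s$. The subgroup $\pi_1(X)\cap\prod\Lambda_s$, with the product taken over the line factors, has finite index in $\pi_1(X)$. It acts cocompactly, so its rank is the number of line factors. It therefore contains $\prod l\Lambda_s$ with finite index, for some integer $l\ge1$. The quotient of the universal cover by $\prod l\Lambda_s$ is the required product. ∎

Theorem 2 explains the role of the torus in [1], where slices are required to intersect transversally.

**Corollary 1.** *Under the hypotheses of Theorem 2, the following hold.*

1. *The group $\pi_1(X)$ is virtually abelian. If it is trivial, $X$ is homeomorphic to a product of spheres.*
2. *If $n\ge2$, some eigenvalue occurs twice among the linearizations at the singular points. Hence a generic vector field has no refinable non-degenerate complete family.*
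3. *If all regular level sets of different members of $\Phi$ intersect transversally, then $k=n$ and $\Gamma$ is finitely covered by $n$ uncoupled flows on circles.*

*Proof.* Item 1 is immediate. For item 2, a factor of dimension at least two gives a repeated eigenvalue at a sink. If there is no such factor, then $r\ge2$, and a sink shares the eigenvalue $-\alpha_1$ with a saddle.

For item 3, suppose that $i\ne j$ and $i\preceq j$. On $\varphi_i^{-1}(\frac12)$ we have $\varphi_j<1$, because $R_j\subseteq R_i$. Also, $\varphi_j$ does not vanish identically there, since the invariant set $A_j$ has empty interior. At a maximum point of $\varphi_j$ on this level, two regular level sets are tangent, a contradiction. Hence each $\Phi_s$ is a single function. Its fibers on $X_s$ are discrete, so $\dim X_s=1$. ∎

By Example 2, $\mathbb CP^2$ has a strict non-degenerate complete family. Thus refinability cannot be weakened to strictness in Theorem 2. The last example shows that clean intersection cannot be omitted either.

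**Example 3.** Let $X$ be the quotient of
$$\{(\theta,w)\in\mathbb R^3\times\mathbb R^6\mid w_{ij}^2=1-\theta_i+\theta_j\text{ for all }i\ne j\}$$
by the translation $\theta\mapsto\theta+(1,1,1)$. The inequalities $|\theta_i-\theta_j|\le1$ define a hexagon in $\mathbb R^3/\mathbb R(1,1,1)$, with exactly two active constraints at each vertex. Hence $X=S^1\times\Sigma$, where $\Sigma$ is a smooth connected surface made of $64$ hexagons, four at each vertex. We have $\chi(\Sigma)=96-192+64=-32$, so $\pi_1(X)$ is not virtually abelian.

Consider the vector field
$$\dot\theta_i=-\sin2\pi\theta_i,\qquad \dot w_{ij}=\frac{\sin2\pi\theta_i-\sin2\pi\theta_j}{2(1-\theta_i+\theta_j)}\,w_{ij}.$$
It is analytic, because each numerator vanishes where its denominator does, and it is tangent to $X$. At a singular point, the vanishing $w_{ij}$ and some of the $\theta_i$ are local coordinates. In them, the linearization is diagonal with entries $\pm\pi$ and $\pm2\pi$, so the point is hyperbolic.

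Each $\theta_i$ is a submersion to the circle, so $\varphi_i=\sin^2\pi\theta_i$ is Morse–Bott. It is complete, since $\psi_i=-4\pi\varphi_i(1-\varphi_i)$. The family $(\varphi_1,\varphi_2,\varphi_3)$ has finite fibers and is refinable. Thus every hypothesis of Theorem 2 holds except clean intersection, and the conclusion fails.

## 6 Conclusion

For flows with hyperbolic singular points on closed connected manifolds, complete Morse–Bott partitioning functions with cleanly intersecting critical manifolds impose a product structure. A strict family forces the phase diagram of a product of spheres and projective spaces, up to multiplicity. A refinable family forces the system to decouple on a finite cover. For any other system in this class, arbitrarily fine complete abstractions by a fixed smooth family require degenerate functions or critical manifolds that do not intersect cleanly.

The factors in Theorem 2 are identified as twisted spheres. We do not know whether an exotic sphere can occur.

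## References

[1] R. Wisniewski and C. Sloth, *Completeness of Lyapunov Abstraction*, HAS 2013, arXiv:1308.5333.

[2] C. Sloth and R. Wisniewski, *Proofs for an Abstraction of Continuous Dynamical Systems Utilizing Lyapunov Functions*, arXiv:1008.3222.

[3] C. Sloth and R. Wisniewski, *Complete abstractions of dynamical systems by timed automata*, Nonlinear Anal. Hybrid Syst. 7 (2013).

[4] Q.-M. Wang, *Isoparametric functions on Riemannian manifolds. I*, Math. Ann. 277 (1987).

[5] K. Grove and S. Halperin, *Dupin hypersurfaces, group actions and the double mapping cylinder*, J. Differential Geom. 26 (1987).

[6] J. Eells and N. H. Kuiper, *Manifolds which are like projective planes*, Publ. Math. IHÉS 14 (1962).

[7] M. Wiemeler, *Torus manifolds and non-negative curvature*, J. London Math. Soc. 91 (2015).

[8] M. D. Kvalheim and S. Revzen, *Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits*, arXiv:1911.11996.

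[9] M. D. Kvalheim and P. Arathoon, *Linearizability of flows by embeddings*, arXiv:2305.18288.

[10] S. Sternberg, *Local contractions and a theorem of Poincaré*, Amer. J. Math. 79 (1957).

[11] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry, Vol. I*, Interscience, 1963.

[12] J. F. Adams, *On the non-existence of elements of Hopf invariant one*, Ann. of Math. 72 (1960).

[13] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[14] H. Whitney, *Differentiable even functions*, Duke Math. J. 10 (1943).

[15] G. Birkhoff, *Rings of sets*, Duke Math. J. 3 (1937).

## A Normal Form Details

This appendix proves Proposition 1. For $i\in K$ we have $A_c\subseteq A_i$ and $R_i\subseteq R_c$. Hence $\varphi_i=0$ on $C$ and $\varphi_i<1$ on $B$. We write $\mathcal N_y=T_yX/T_yC$ and fix $i_0\in c$.

*Step 1: A common rate.* Put $\alpha_i=-h_i'(0)/2\ge0$, and let $p\in C$ be singular. The Hessian $H_i$ of $\varphi_i$ is a nonzero semidefinite form on $\mathcal N_p$, and Lemma 1 gives $H_i\circ d\phi_t=e^{-2\alpha_it}H_i$. So all eigenvalues on $\mathcal N_p/\ker H_i$ have real part $-\alpha_i$. Since $H_{i_0}$ is definite, all $\alpha_i$ equal one number $\alpha$. Hyperbolicity gives $\alpha>0$.

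The function
$$\kappa_i(a)=a\exp\int_0^a\Big(-\frac{2\alpha}{h_i(s)}-\frac1s\Big)ds$$
is smooth and strictly increasing on $[0,1)$, with $\kappa_i'(0)=1$ and $\kappa_i'h_i=-2\alpha\kappa_i$. Hence $F=(\kappa_i\circ\varphi_i)_{i\in K}$ satisfies
$$F\circ\phi_t=e^{-2\alpha t}F\quad\text{on }B. \tag{3}$$

*Step 2: The quadratic part is constant.* Let $Q^y:\mathcal N_y\to\mathbb R^K$ be the quadratic part of $F$ at $y\in C$, and use $Q^y_{i_0}$ as a metric on $\mathcal N_y$. By (3), the map $e^{\alpha t}d\phi_t$ carries $Q^y$ to $Q^{\phi_ty}$.

Written in orthonormal frames, $Q^y$ determines an $O(q)$-orbit of quadratic maps. This orbit depends continuously on $y$, in a Hausdorff orbit space, and is constant along trajectories. It therefore takes only the finitely many values that it has at singular points. Since $C$ is connected, it is constant. Let $Q$ be a representative, so that $Q_{i_0}(v)=|v|^2$.

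*Step 3: The fibers of $Q$ are finite.* By Lemma 3, $C$ contains a singular point $p$ of sign $\mathbf k\setminus K$. Then $C=X^u(p)$ and $T_pW^s(p)\cong\mathcal N_p$. The functions outside $K$ equal $1$ on $W^s(p)$. By refinability, $F$ has totally disconnected fibers on $W^s(p)$.

By (R1), choose coordinates on $W^s(p)$ near $p$ in which the flow is linear. In these coordinates, (3) and Step 2 give
$$F(v)=e^{2\alpha t}F(\phi_tv)=Q^p(v)+O(e^{-\alpha t}).$$
Letting $t\to\infty$ shows that $F=Q^p$ near $p$. By homogeneity, all fibers of $Q$ are totally disconnected. They are real algebraic sets, so they are finite.

By the constant rank theorem, $dQ$ is injective on a nonempty open set. Consequently, for a polynomial vector field $V$ on $\mathbb R^q$,
$$dQ\cdot V=0\quad\Longrightarrow\quad V=0. \tag{4}$$
In particular, the stabilizer $G$ of $Q$ in $O(q)$ has zero Lie algebra, so it is finite.

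*Step 4: Approximate coordinates.* The orthonormal frames in which $Q^y=Q$ form a $G$-covering $\hat C\to C$. The function $\varphi_{i_0}:B\to[0,1)$ is proper and Morse–Bott with critical set $C$. So $B$ deformation retracts to $C$, and the covering extends to $\hat B\to B$. A tubular neighborhood gives $G$-equivariant coordinates $(y,\zeta)\in\hat C\times\mathbb R^q$ near $\hat C$.

We claim that for every $l\ge1$, after changing $\zeta$ by terms of order $|\zeta|^2$,
$$F=Q(\zeta)+O(|\zeta|^{l+2}),\qquad \dot\zeta=-\alpha\zeta+O(|\zeta|^{l+1}). \tag{5}$$

The first relation implies the second. Indeed, $f$ is tangent to $\hat C$, so differentiation along $f$ does not lower the order of vanishing in $\zeta$. If $\dot\zeta+\alpha\zeta$ had a lowest nonzero Taylor term $V_y$ of degree at most $l$, then $\dot F+2\alpha F=0$ would give $dQ\cdot V_y=0$, contrary to (4).

The first relation holds for $l=1$ by the choice of frames. Assume (5) for some $l$, and write
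$$F=Q(\zeta)+E_y(\zeta)+O(|\zeta|^{l+3}),\qquad \dot\zeta=-\alpha\zeta+V_y(\zeta)+O(|\zeta|^{l+2}),$$
where $E_y$ and $V_y$ are homogeneous of degrees $l+2$ and $l+1$. The terms of degree $l+2$ in $\dot F+2\alpha F=0$ give
$$dQ\cdot V_y+\dot E_y-l\alpha E_y=0,$$
where $\dot E_y$ is the derivative along the flow on $\hat C$.

Let $[E_y]$ be the class of $E_y$ modulo the image of the linear map $V\mapsto dQ\cdot V$ on homogeneous fields of degree $l+1$. Then
$$[E_{\phi_ty}]=e^{l\alpha t}[E_y].$$
This is bounded in $t$, since $\hat C$ is compact. Hence $[E_y]=0$. So $E_y=dQ\cdot W_y$, where $W_y$ is homogeneous of degree $l+1$ and depends smoothly on $y$. Replacing $\zeta$ by $\zeta+W_y(\zeta)$ gives the first relation of (5) for $l+1$, because $2l+2\ge l+3$. This proves the claim.

*Step 5: Exact coordinates.* Define
$$\xi=\lim_{t\to\infty}e^{\alpha t}\,\zeta\circ\phi_t .$$
Near $\hat C$, the function $F_{i_0}$ is comparable to $|\zeta|^2$. By (3), $\zeta\circ\phi_t=O(e^{-\alpha t})$ on compact subsets of $\hat B$. Put $\varepsilon=\dot\zeta+\alpha\zeta$, so that
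$$\frac{d}{dt}\big(e^{\alpha t}\zeta\circ\phi_t\big)=e^{\alpha t}\,\varepsilon\circ\phi_t .$$
By (5), the right side is integrable in $t$, so the limit exists. The limit does not depend on $l$, since the different coordinates agree up to $O(|\zeta|^2)$. In particular, it is $G$-equivariant.

Fix $\nu\ge1$. Since $X$ is compact, the derivatives of $\phi_t$ of order at most $\nu$ are $O(e^{Lt})$, with $L$ independent of $l$. For $l\geq\nu$, the derivatives of $\varepsilon$ of order at most $\nu$ are $O(|\zeta|^{l+1-\nu})$. By the chain rule, the $C^\nu$ norm of $e^{\alpha t}\varepsilon\circ\phi_t$ on a compact set is
$$O\big(e^{(\alpha+\nu L-(l+1-\nu)\alpha)t}\big).$$
This is integrable for large $l$. Hence $\xi$ is $C^\nu$ for every $\nu$.

The definition of $\xi$ gives $\xi\circ\phi_t=e^{-\alpha t}\xi$, and (3) and (5) give $Q\circ\xi=F$. Finally, $|\xi|^2=F_{i_0}$ vanishes exactly on $\hat C$ and has a Hessian of rank $q$ there. So $\xi$ is a submersion near $\hat C$. Every point of $\hat B$ flows into this neighborhood, so $\xi$ is a submersion everywhere. ∎
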